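# The cost of growing delays for approximate local minimization in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** When delays grow like $k^b$, the standard guarantee on the squared gradient norm for smooth non-convex problems is $O(k^{b-1})$ for $b<1$ and $O(1/\ln k)$ for $b=1$. We show that for $b>0$ these rates can be improved polynomially in every fixed dimension $d$, provided that every query is answered. Our error measure is approximate local minimality, which bounds the gradient norm and also excludes sharp saddle points. For $d\ge4$ and $b<1$, the optimal squared error of deterministic methods is $\Theta(k^{-(1-b)-2b/(d-1)})$. For $d\ge3$ and $b=1$, it is $k^{-2/(d-1)}$ up to logarithmic factors, also for randomized methods and for the gradient norm. For $d\le3$, the delay-free rate $1/k$ of gradient descent is retained up to logarithmic factors, even under linearly growing delays.

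## I. Introduction

An asynchronous method keeps issuing work while earlier results are outstanding, so it must act on old information. Under total asynchrony [1], the age of this information need not be bounded. Wu, Magnússon, Feyzmahdavian and Johansson [2] analyzed the proximal incremental aggregated gradient method (PIAG) and asynchronous block-coordinate descent (Async-BCD) with delays $\tau_k\le ak^b+c$. On non-convex problems, both reduce the squared stationarity residual to $O(1/\phi(k))$, where

$$\phi(k)=k^{1-b}\ \text{ if } b<1,\qquad \phi(k)=\ln k\ \text{ if } b=1.$$

Their optimality argument is that $k$ iterations may contain only $O(\phi(k))$ rounds of feedback, in each of which these algorithms make one gradient step.

This leaves open whether the delays force the same rate on every method. For several problem classes, issuing many queries per round is known not to help [3]–[5], but those lower bounds let the dimension grow with the horizon. If the dimension is fixed and the delays are unbounded, the number of outstanding queries can exceed any function of $d$.

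The closest results in fixed dimension concern the two extremes of full adaptivity and very few rounds. Following Vavasis [6], Bubeck and Mikulincer [7] and Hollender and Zampetakis [8] find stationary points by trapping the gradient flow in a box. The method of [8] uses $O(\epsilon^{-(d-1)})$ function values, which is optimal for deterministic methods when $d=2$. Zhou et al. [4] give upper and lower bounds for very few rounds. For discrete local search on a grid, Brânzei and Li [9] also treat polynomially many rounds. To our knowledge, no matching bounds were known for smooth problems with polynomially many rounds of polynomial size, which is the regime that $0<b<1$ creates.

We make the following contributions.

- We give a deterministic method for composite problems that uses only gradients. With $T\gtrsim\ln\ln Q$ rounds of $Q$ queries in dimension $d\ge4$, its squared error is $O(1/(TQ^{2/(d-1)}))$.
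- We prove a matching lower bound for all deterministic methods that seek an approximate local minimizer, even if they also see function values.
- We deduce the rates under growing delays. For deterministic gradient methods, the delay model of [2] costs at most logarithmic factors for all $b$ exactly when $d\le3$.

For $d\ge4$ and $0<b<1$, our upper bound also holds for the gradient norm, but we do not prove that it is optimal for that weaker criterion. We count only oracle calls, and our constants depend on $d$.

### Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max(t,0)$. Boxes are closed and axis-parallel, and $\partial B$ is the boundary of a box $B$. A function is $L$-smooth if its gradient is $L$-Lipschitz. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $d$.

Let $P=f+r$, where $f$ is $L$-smooth and $r$ is closed and convex. The stationarity residual used for Async-BCD in [2] is

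$$\tilde\nabla P(x)=L(x^+-x),\qquad x^+=\operatorname{prox}_{r/L}\big(x-\nabla f(x)/L\big).$$

We call $x\in\operatorname{dom}P$ an *$\epsilon$-local minimizer* if

$$P(y)\ge P(x)-\frac{\epsilon^2}{2L}\quad\text{whenever}\quad\|y-x\|\le\frac{2\epsilon}{L}.\tag{1}$$

This is an instance of the usual notion of approximate local minimum; see, e.g., [10]. Let $\mathcal R(x)$ be the infimum of all $\epsilon>0$ for which (1) holds. Then

$$\|\tilde\nabla P(x)\|\le\mathcal R(x).\tag{2}$$

Indeed, suppose that $g=\|\tilde\nabla P(x)\|>\epsilon$. The convex upper model of $P$ at $x$ drops by at least $g^2/(2L)$ between $x$ and $x^+$. After a distance $\epsilon/L$ it has therefore dropped by at least $\epsilon g/(2L)$, so (1) fails.

Conversely, if $r=0$ and $f+\frac L{16}\|\cdot\|^2$ is convex, then (1) holds for every $\epsilon>8\|\nabla f(x)\|$. For smooth problems, the two measures can thus differ substantially only through negative curvature of order $L$.

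## II. Problem Statement

We consider

$$\min_{x\in\mathbb R^d}\ P(x)=f(x)+r(x),\tag{3}$$

where $f$ is $L$-smooth and possibly non-convex, $r$ is closed, convex and known, and $P(x_0)-\inf P\le\Delta$. The function $f$ is accessed through a single oracle. The constants $L$ and $\Delta$ are known.

### A. Delayed methods and rounds

A *delayed method* queries one point $x_k$ per iteration. It chooses $x_{k+1}$ using the replies at $x_0,\dots,x_{k-\tau_k}$. Replies are thus late but not lost.

A *$(T,Q)$-method* makes $T$ successive rounds of at most $Q$ simultaneous queries and then outputs a point $\hat x$.

In our upper bounds, the reply at $x$ is $\nabla f(x)$. In the lower bounds of Theorems 3 and 4, it also includes $f(x)$.

### B. The algorithm

The algorithm is built on one operation. Let $G$ be the sum of $P$ and a known quadratic, and let $S$ be a finite union of boxes that meets $\operatorname{dom}P$. Then $\mathrm{Search}(G,S,\delta)$ returns a point $z\in S$ with $G(z)\le\inf_SG+\delta$. Lemma 2 in Appendix B implements it with one batch of gradient queries.

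We state the algorithm for $L=1$. Given $\rho\ge1$, set

$$E=200\sqrt d,\qquad J=\lceil\log_{5/4}(1+\ln\rho)\rceil,$$

$$\rho_j=\max\{2^JE^2,\ \rho e^{1-(5/4)^j}\},\qquad\delta_j=2^{-j}\rho_j,\qquad\pi_j(y)=\frac{4\delta_j}{\rho_j^2}\|y-z_j\|^2.$$

**Algorithm 1.**

1. Set $z_0\leftarrow x_0$.
2. Set $B_0\leftarrow z_0+[-\rho_0,\rho_0]^d$ and $z\leftarrow\mathrm{Search}(P+\pi_0/2,\ \partial B_0\cup\{z_0\},\ \delta_0)$. If $z\ne z_0$, set $z_0\leftarrow z$ and repeat this step.
3. Set $G_0\leftarrow P+\pi_0$.
4. For $j=1,\dots,J$:
   - Let $S_j$ be the set of $y\in B_{j-1}$ for which some coordinate of $y-z_{j-1}$ lies in $\rho_j\mathbb Z$.
   - Set $z_j\leftarrow\mathrm{Search}(G_{j-1},S_j,\delta_j)$.
   - Let $B_j'$ be the smallest box with vertices in $z_{j-1}+\rho_j\mathbb Z^d$ that contains $z_j+[-\rho_j,\rho_j]^d$.
   - Set $B_j\leftarrow B_{j-1}\cap B_j'$ and $G_j\leftarrow G_{j-1}+\pi_j$.
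5. Return $\hat x=\mathrm{Search}(G_J,B_J,1)$.

Step 2 takes long descent steps by searching the surface of a cube, as in the discrete algorithms of [9]. Step 4 shrinks a trap as in [7], [8], on a doubly exponential schedule as in [4], [9]. The accumulated penalties follow the Borwein–Preiss variational principle [11].

## III. Main Result

We use the delay model of [2].

**Assumption 1.** There are known $a\in(0,1)$, $b\in[0,1]$ and $c\ge0$ such that $\tau_k\le\min(k,ak^b+c)$ for all $k$.

The *optimal error* at a known horizon $k$ is the smallest bound on $\mathcal R(x_k)^2$ that a deterministic delayed method using gradients can guarantee, over all problems (3) and all such delays.

**Theorem 1.** Suppose that Assumption 1 holds. With constants depending on $d,a,b,c,L,\Delta$:

(i) If $d\ge4$ and $b<1$, the optimal error is

$$\Theta\big(k^{-(1-b)-2b/(d-1)}\big).$$

Access to function values does not change this order.

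(ii) If $d\ge3$ and $b=1$, the optimal error is $k^{-2/(d-1)}$ up to powers of $\ln k$. The lower bound also holds for $\mathbb E\|\tilde\nabla P(x_k)\|^2$ and for randomized methods with function values.

(iii) If $d\le3$, the optimal error is $1/k$ up to powers of $\ln k$, for every $b\in[0,1]$.

*Proof.* See Appendix A.

Table I compares these rates with those of [2]. By (2), each entry bounds the squared stationarity residual.

| delay bound | PIAG, Async-BCD [2] | Algorithm 1, $d\ge4$ | Algorithm 1, $d\le3$ |
|---|---|---|---|
| $O(k^b)$, $b<1$ | $O(k^{-(1-b)})$ | $O(k^{-(1-b)-2b/(d-1)})$ | $\tilde O(1/k)$ |
| $ak+c$ | $O(1/\ln k)$ | $\tilde O(k^{-2/(d-1)})$ | $\tilde O(1/k)$ |

*Table I. Delay growth, dimension and rate. The symbol $\tilde O$ hides powers of $\ln k$.*

In case (i), a delay of size $\tau$ costs the factor $\tau^{(d-3)/(d-1)}$. The factor $\tau$ in [2] is its limit as $d\to\infty$.

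### A. Convergence of Algorithm 1

**Theorem 2.** Let $d\ge4$ and $T\ge C\ln\ln(Q+2)$. Algorithm 1, applied to a rescaling of (3), gives a deterministic $(T,Q)$-method that uses only gradients and satisfies

$$\mathcal R(\hat x)^2\le\frac{CL\Delta}{TQ^{2/(d-1)}}.$$

For $d=3$, the same holds with an additional factor $\ln^2(Q+2)$.

*Proof.* See Appendix B.

### B. Optimal convergence rate

**Theorem 3.** Let $d\ge4$ and $T,Q\ge1$. For every deterministic $(T,Q)$-method, there is a problem (3) with $r=0$ such that

$$\mathcal R(\hat x)^2\ge\frac{L\Delta}{CTQ^{2/(d-1)}}.$$

For $d=3$ and any $\eta>0$, the same holds with $T^{1+\eta}$ in place of $T$ and with $C$ depending on $\eta$.

The next bound is weaker in $T$, but covers randomized methods and the gradient norm. It adapts the hidden-path constructions of [4], [6], [9].

**Theorem 4.** Let $d\ge2$ and $T,Q\ge1$. For every randomized $(T,Q)$-method, there is a problem (3) with $r=0$ such that, with probability at least $1/2$,

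$$\|\nabla f(\hat x)\|^2\ge\frac{L\Delta}{CT^2(TQ)^{2/(d-1)}}.$$

*Proof.* See Appendix C.

In both proofs we take $x_0=0$ and treat the output as a query in one further round, which at most doubles $T$. Replacing $f$ by $\alpha f(\beta\,\cdot)$ multiplies each of $L\Delta$, $\|\nabla f\|^2$ and $\mathcal R^2$ by $\alpha^2\beta^2$. It therefore suffices to treat one pair $(L,\Delta)$.

#### 1) Proof of Theorem 3

The adversary extends a descending valley by a length $v$ in each round. Every continuation that the queries have not yet obstructed is presented as a slope rising from the valley's current end. Later rounds deepen one continuation without changing earlier replies.

A *path* is a map $\gamma(s)=(s,y(s))$ on $[0,Tv]$, where $y$ is 1-Lipschitz, takes values in $\mathbb R^{d-1}$, and has $y(0)=0$. Let $X_i$ be the set of queries in round $i$. The path *avoids* $X_i$ if

$$\|x-\gamma(s)\|\ge11\sqrt{s-iv+1}\qquad\text{for all }x\in X_i,\ s\in[iv,Tv].\tag{4}$$

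**Lemma 1.** Let $v=CQ^{2/(d-1)}$ if $d\ge4$, and $v=CQT^\eta$ if $d=3$, with $C$ sufficiently large. There is a rule that fixes a path on $[0,iv]$ from $X_1,\dots,X_i$ alone, such that the completed path avoids all of $X_1,\dots,X_T$.

*Proof.* See Appendix D.

Let $\Gamma_i$ be the set of paths that agree with the fixed path on $[0,iv]$ and avoid $X_1,\dots,X_i$. These sets are compact and decrease with $i$. They are nonempty, by Lemma 1 with all later rounds empty.

Let $\mathcal D_i$ be the compact set of pairs $(p,u)$ of the form

$$p=\gamma(s)+(\sqrt{\sigma+1}-1)e,\qquad u=3\sigma-s,\qquad\sigma=(s-iv)_+,$$

where $\gamma\in\Gamma_i$, $s\in[0,Tv]$ and $\|e\|\le1$. All these pairs have $u\ge-iv$. Define

$$F_i(q)=\min_{(p,u)\in\mathcal D_1\cup\dots\cup\mathcal D_i}\Big\{u+\tfrac12\|q-p\|^2\Big\},\qquad f_i(x)=\max_q\big\{F_i(q)-\|q-x\|^2\big\}.\tag{5}$$

The adversary answers round $i$ using $f_i$. The hard function is $f=f_T$.

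The function $h_i=\|\cdot\|^2-F_i$ is 1-strongly convex, so its conjugate $h_i^*$ is convex and 1-smooth. Since $f_i(x)=h_i^*(2x)-\|x\|^2$, the function $f_i$ is 2-smooth. This is the Lasry–Lions regularization [12]. Moreover, $f\ge F_T\ge-Tv$, and $f(0)\le0$ because $(0,0)\in\mathcal D_1$. We may thus take $L=2$ and $\Delta=Tv$.

Call a pair *active* at $q$ if it attains $F_i(q)$. The maximizer $q$ in (5) is unique and is characterized by

$$g:=2(q-x)\in\operatorname{conv}\{q-p:\ (p,u)\text{ active at }q\}.\tag{6}$$

It satisfies $\nabla f_i(x)=g$. Fix $x\in X_i$ and the corresponding $q$ and $g$.

**Step 1: $q$ is far from all continuations.** For $\gamma\in\Gamma_i$ and $\sigma=s-iv\ge0$, we claim that

$$\|q-\gamma(s)\|\ge7\sqrt{\sigma+1}.\tag{7}$$

Otherwise, $F_i(q)\le-iv+2\sigma+\frac{49}2(\sigma+1)$. Every active pair has $u\ge-iv$, so it satisfies $\|q-p\|\le8\sqrt{\sigma+1}$. By (6), $\|q-x\|\le4\sqrt{\sigma+1}$. The triangle inequality then contradicts (4).

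**Step 2: the reply at $x$ remains valid.** We show that $F_T(q)=F_i(q)$. Take a pair in $\mathcal D_j$ with $j>i$, generated by $s$ and $\gamma\in\Gamma_j\subseteq\Gamma_i$. If $s\le iv$, the pair belongs to $\mathcal D_i$. Otherwise, put

$$\sigma=s-iv,\qquad\sigma'=(s-jv)_+\le\sigma,\qquad\delta=\|q-\gamma(s)\|,$$

$$\psi(\omega)=3\omega-s+\tfrac12\big(\delta+1-\sqrt{\omega+1}\big)^2.$$

By (7), on $[0,\sigma]$ we have

$$\psi'(\omega)=3-\frac{\delta+1-\sqrt{\omega+1}}{2\sqrt{\omega+1}}\le0.$$

Therefore $u+\frac12\|q-p\|^2\ge\psi(\sigma')\ge\psi(\sigma)\ge F_i(q)$. The last inequality uses the pair in $\mathcal D_i$ for which $e$ is the unit vector from $\gamma(s)$ towards $q$.

Thus $F_T\le F_i$, with equality at $q$. Whenever $q$ is the maximizer defining $f_i(y)$, it is also the maximizer defining $f(y)$. In particular, $f(x)=f_i(x)$ and $\nabla f(x)=g$. Since the method is deterministic, it makes the same queries when run on $f$.

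**Step 3: every active pair has $\|q-p\|\ge1/\sqrt2$.** Let the pair belong to $\mathcal D_j$, $j\le i$, with parameter $s$.

- If $s>jv$, decreasing $s$ by a small $h$ lowers $u$ by $2h$ and moves $p$ by at most $(\sqrt2+\frac12)h\le2h$. Minimality forces $\|q-p\|\ge1$.
- If $s\le jv$ and $s<iv$, advancing by a small $h$ along the fixed path gives a pair in $\mathcal D_i$. This lowers $u$ by $h$ and moves $p$ by at most $\sqrt2h$. Hence $\|q-p\|\ge1/\sqrt2$.
- If $s=jv=iv$, the claim follows from (7).

**Step 4: $\mathcal R(x)\ge1/5$.** Suppose that (1) holds with $\epsilon<1/5$. Then $\|g\|<1/5$ by (2). By (6), some active pair gives a vector $g'=q-p$ with $\langle g,g'-g\rangle\ge0$. Step 3 shows that $\|g'-g\|\ge1/2$.

Choose $\tilde g$ on the segment $[g,g']$ with $\|\tilde g-g\|=2\epsilon$, and let $y=q-\tilde g/2$. Then $\|y-x\|=\epsilon=2\epsilon/L$. By (6) and Step 2, the maximizer for $y$ is again $q$, so

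$$f(y)-f(x)=\tfrac14\big(\|g\|^2-\|\tilde g\|^2\big)\le-\tfrac14\|\tilde g-g\|^2=-\epsilon^2.$$

This contradicts (1). Every query therefore satisfies $\mathcal R(x)^2\ge1/25=L\Delta/(50Tv)$, which proves the theorem. ∎

## IV. Conclusion

In fixed dimension, the queries issued during a long delay recover part of its cost, provided that they are all answered. For deterministic approximate local minimization, we determined that part up to constants when $d\ge4$ and $b<1$, and up to logarithmic factors otherwise.

One gap remains. The function in Theorem 3 may have saddle points that are easy to find, so that theorem does not bound the gradient norm. For $d\ge4$ and $0<b<1$, Theorems 2 and 4 only place the optimal exponent of the squared gradient norm between $1-b+\frac{2b}{d-1}$ and $2(1-b)+\frac2{d-1}$.

## Appendix

### A. Proof of Theorem 1

*Upper bounds.* If $d\le2$, regard $P$ as a function on $\mathbb R^3$ that ignores the added coordinates.

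Let $b<1$ and $Q=\lfloor ak^b+c\rfloor+1$. A round can be carried out by issuing $Q$ queries and then waiting for $Q$ iterations. Hence $T=\lfloor k/(2Q)\rfloor=\Theta(k^{1-b})$ rounds are available, and Theorem 2 applies for large $k$.

Let $b=1$. If a round of $Q$ queries starts at iteration $t$, the next can start at $\lceil(t+Q+c)/(1-a)\rceil+1$. Thus $T$ rounds take $O(Q(1-a)^{-T})$ iterations. Apply Theorem 2 with $T=\lceil C\ln\ln k\rceil$ and $Q=k/(\ln k)^{O(1)}$.

*Lower bounds.* Take the nondecreasing delays $\tau_j=\min(j,\lfloor aj^b+c\rfloor)$. The points $x_t,\dots,x_{t+\tau_t}$ depend only on replies with indices below $t$, so they form one round. The starting indices satisfy

$$t_{i+1}=t_i+\tau_{t_i}+1\ge t_i+at_i^b\qquad(t_i\ge1).$$

Each interval $[2^l,2^{l+1})$ therefore contains $O(2^{l(1-b)})$ of them. Up to time $k$, there are $O(\phi(k))$ rounds of size $O(k^b)$. Theorem 3 now gives (i), and Theorem 4 with (2) gives (ii).

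For (iii), we use (2) and a result of [13]: in every dimension, deterministic methods that see only gradients need $\Omega(L\Delta/\epsilon^2)$ queries to guarantee $\|\nabla f\|\le\epsilon$, even without delays. ∎

### B. Proof of Theorem 2

**Lemma 2.** Let $d\ge3$, $L=1$ and $m\in\{d-1,d\}$. Let $S$ be a union of $n$ boxes of dimension at most $m$, contained in a cube of side $w$, and let $0<\delta\le w^2$. Then $\mathrm{Search}(G,S,\delta)$ needs one batch of $O(n(w^2/\delta)^{m/2})$ gradient queries. If $m=2$, this bound has an additional factor $\ln^2(2+w^2/\delta)$.

*Proof.* Let $w_l=2^{-l}w\sqrt d$, and let $H$ be the least integer with $w_H^2\le\delta/21$. Then $H\ge1$ and $4^H=O(w^2/\delta)$. For $0\le l\le H$, choose a $w_l$-net $\mathcal N_l$ of $S$ with $O(n2^{lm})$ points, where $\mathcal N_0$ is a single point.

Join each point of $\mathcal N_l$ to a point of $\mathcal N_{l-1}$ within distance $2w_l$. A Riemann sum with $q_l$ gradients estimates the increment of $f$ along this segment with error at most $2w_l^2/q_l$. Take $q_l=6^{H-l}$ if $m\ge3$, and $q_l=H4^{H-l}$ if $m=2$. Along any chain from $\mathcal N_0$ to $\mathcal N_H$, the errors sum to at most $6w_H^2$. The number of queries is $O(n2^{Hm})$ in the first case and $O(nH^24^H)$ in the second.

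Also query the gradients on $\mathcal N_H$, and use the first-order expansion at a nearest net point. This determines $f$ on $S$, up to an additive constant, with error at most $7w_H^2\le\delta/3$. Return a $\delta/3$-minimizer of the resulting model of $G$. ∎

We first analyze Algorithm 1 for $L=1$.

**Number of searches.** On $\partial B_0$ we have $\pi_0/2\ge2\delta_0$. Each move in Step 2 therefore decreases $P$ by at least $\delta_0\ge\rho$. The algorithm makes at most $\Delta/\rho+J+2$ searches.

**The trap.** Each $B_j$ contains $z_j$ and has sides at most $3\rho_j$. We claim that

$$G_j(y)\ge G_j(z_j)+\delta_j\qquad\text{for all }y\in\partial B_j.\tag{8}$$

When Step 2 stops, $P(z_0)\le P(y)+\pi_0(y)/2+\delta_0$ on $\partial B_0$. This gives (8) for $j=0$.

For $j\ge1$, we have $z_{j-1}\in S_j$, and so $G_j(z_j)=G_{j-1}(z_j)\le G_{j-1}(z_{j-1})+\delta_j$. If $y\in\partial B_{j-1}$, then (8) follows from the induction hypothesis and $\delta_{j-1}\ge2\delta_j$. Any other $y\in\partial B_j$ lies in $S_j$ and satisfies $\|y-z_j\|\ge\rho_j$. For such $y$, we have $G_j(y)\ge G_j(z_j)-\delta_j+4\delta_j$. This proves (8).

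**Accuracy.** The choice of $J$ gives $\delta_J=E^2$. Let $\|y-\hat x\|\le2E$. We claim that

$$G_J(y)\ge G_J(\hat x)-1.\tag{9}$$

For $y\in B_J$, this is the guarantee of Step 5. Otherwise, the segment $[\hat x,y]$ meets $\partial B_J$, where $G_J\ge G_J(\hat x)-1+E^2$ by (8). Since $G_J+\frac12\|\cdot\|^2$ is convex, on this segment

$$G_J\le\max\{G_J(\hat x),G_J(y)\}+E^2/2.$$

Hence $G_J(y)>G_J(\hat x)$, and (9) holds again.

Let $\pi=\sum_j\pi_j$. Since $\hat x\in B_j$ for every $j$,

$$\|\nabla\pi(\hat x)\|\le24\sqrt d\sum_j2^{-j}\le48\sqrt d,\qquad\nabla^2\pi\preceq\frac{16}{E^2}I.$$

With (9), this gives

$$P(y)\ge P(\hat x)-1-96\sqrt d\,E-32\ge P(\hat x)-E^2/2.$$

Thus $\mathcal R(\hat x)\le E$.

**Size of the searches.** We omit the factor $\ln^2(\rho+2)$ that arises for $d=3$. Because $2^J$ is polylogarithmic in $\rho$, we have $\rho_0=O(\rho)$. By Lemma 2, each search in Step 2 uses $O(\rho^{(d-1)/2})$ queries.

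Step 5 uses polylogarithmically many queries, as does Step 4 when $\rho_{j-1}=2^JE^2$. For the other $j$, put $u=(5/4)^{j-1}$. Then $\rho_{j-1}=\rho e^{1-u}$ and $\rho_j\ge\rho e^{1-5u/4}$. Lemma 2 applies with

$$n=O(e^{u/4}),\qquad w^2/\delta=O(2^j\rho e^{-3u/4}).$$

As $d\ge3$, the number of queries is $O\big((2^je^{-u/2}\rho)^{(d-1)/2}\big)=O(\rho^{(d-1)/2})$.

**Parameters.** Take $\rho=Q^{2/(d-1)}$ if $d\ge4$, and $\rho=\max\{1,Q/\ln^2(Q+2)\}$ if $d=3$. Each search then fits into $C_1$ rounds, where $C_1$ depends only on $d$.

For general $L$, put $\epsilon^2=2C_1L\Delta/(T\rho)$ and apply the algorithm to $x\mapsto LP(\epsilon x/L)/\epsilon^2$. This problem has smoothness constant 1 and initial gap at most $T\rho/(2C_1)$. The algorithm takes at most $T/2+C_1(J+2)\le T$ rounds. In the original variables, $\mathcal R(\hat x)\le E\epsilon$. ∎

### C. Proof of Theorem 4

Write $D=d-1$ and $x=(t,z)\in\mathbb R\times\mathbb R^D$. For a large absolute constant $K\ge16$, set

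$$w=K(T+1)(TQ)^{1/D},\qquad\ell=K(TQ)^{1/D}w,\qquad R=(T+1)\ell=w^2.$$

Let $\chi$ be a $C^\infty$ function that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, with $0<\chi'\le2$ on $(0,1)$. Draw $\xi_1,\dots,\xi_T$ independently and uniformly from the ball of radius $\ell/8$ in $\mathbb R^D$. Define

$$y(t)=\sum_{i=1}^T\xi_i\,\chi(t/\ell-i),\qquad A(t)=4\int_{-\infty}^t\chi(s/\ell+2)\,\chi(T+2-s/\ell)\,ds,$$

$$\varphi(x)=\chi\big(2-2\|z-y(t)\|/w\big),\qquad F(x)=\sqrt{1+\|x\|^2},\qquad f=F-A\varphi.$$

We have $\|y'\|\le1/4$, $\|y''\|=O(1/\ell)$ and $A=O(w^2)$, while $A'$ and $A''$ are $O(1)$. Also, $\|\nabla\varphi\|=O(1/w)$ and $\|\nabla^2\varphi\|=O(1/w^2)$. Hence $f$ is $O(1)$-smooth and $f(0)-\inf f=O(R)$.

Call $\{\|z-y(t)\|\le w\}$ the *tube*. We claim that $\|\nabla f\|\ge1/4$, except possibly in the part of the tube where $t>R$. Outside the tube, $f=F$ and $\|x\|\ge1$. Inside it with $t\le-\ell/2$, we have $\partial_tf\le t/F\le-1/2$.

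Inside the tube with $-\ell/2\le t\le R$, we have $A'=4$ and $A\ge2\ell$. The vector $V=(1,y'(t))$ has norm at most $1.04$, and

$$\langle\nabla f,V\rangle=\langle\nabla F,V\rangle-4\varphi.$$

There are four cases.

- If $\varphi\ge1/2$, then $\langle\nabla f,V\rangle\le-0.96$.
- If $1/16\le\varphi\le1/2$, the corresponding value of $\chi'$ is bounded below. Since $A/w\ge2K$, we get $\|\nabla_zf\|\ge1$ for large $K$.
- If $\varphi\le1/16$ and $t\le\ell$, then $y=y'=0$ and $\|z\|\ge w/2$. Here $\nabla f=\nabla F+\lambda(0,z)-(4\varphi,0)$ with $\lambda\ge0$, so $\|\nabla f\|\ge\|\nabla F\|-1/4\ge1/4$.
- If $\varphi\le1/16$ and $t\ge\ell$, then $\|z\|\le t/2$ and $F\le3t/2$. Hence $\langle\nabla f,V\rangle\ge7/12-1/4=1/3$.

This proves the claim.

Fix the method's random bits. Run it with a modified oracle that, in round $i$, answers with $f$ if $t\le(i+1)\ell$ and with $F$ otherwise. These replies depend only on $\xi_1,\dots,\xi_i$, so the queries of round $i$ depend only on $\xi_1,\dots,\xi_{i-1}$.

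For $t>(i+1)\ell$, the vector $\xi_i$ enters $y(t)$ with weight 1. A round-$i$ query with such a $t$ therefore lies in the tube with probability at most $(8w/\ell)^D\le1/(2TQ)$. With probability at least $1/2$, this happens for no query. In that event the modified run is the true run, and every query has $\|\nabla f\|\ge1/4$. Averaging gives one choice of the $\xi_i$ that works with probability at least $1/2$ over the random bits. Since $R=O(T^2(TQ)^{2/D})$, the theorem follows. ∎

### D. Proof of Lemma 1

The lemma is a variant of Conway's angel game, and our use of many scales follows the strategies for that game in three dimensions [14], [15]. We start from an unpredictable random path, in the spirit of [16], and derandomize it by conditional expectations.

**Bad events.** Let $D=d-1$. For $x=(t,z)\in X_i$, let $s^*$ be the point of $[iv,Tv]$ nearest to $t$, and put $\sigma^*=s^*-iv+1$. Suppose that (4) fails at $s$, with $\delta=\|x-\gamma(s)\|$. Then $|s-s^*|\le\delta$, so $\delta^2<121(\sigma^*+\delta)$ and $\delta<132\sqrt{\sigma^*}$. Also, $\|z-y(s^*)\|\le2\delta$.

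Write $s^*=nv$, where $n\in[i,T]$ is real. Since $v\ge1$, it suffices to prevent, for every query, the event

$$\|z-y(nv)\|<264\sqrt{(n-i+1)v}.\tag{10}$$

We say that this event is *created* in round $i$ and has *time* $n$.

**The random path.** Fix an integer $\Lambda\ge3$. Let $N_m=\Lambda^m$ and $R_m=2^{-m-2}N_mv$, and let $M$ be the least integer with $N_M>T$. Define

$$y(nv)=\sum_{m=0}^M\sum_{j\ge0}\xi_{m,j}\,\big(1-|n/N_m-j|\big)_+,$$

where the $\xi_{m,j}$ are independent and uniform in the ball of radius $R_m$ in $\mathbb R^D$. Scale $m$ contributes a slope of at most $2^{-m-1}$, so $y$ is 1-Lipschitz.

We fix $\xi_{m,j}$ in round

$$\iota(m,j)=(j-2)N_m+2,$$

after that round's queries are known. Variables with $\iota\le0$ are set to zero at the start. Then $y(0)=0$, and $y$ is determined on $[0,iv]$ after round $i$.

The *block* $I_{m,j}=((j-1)N_m,jN_m]$ involves two variables of scale $m$, namely $\xi_{m,j-1}$ and $\xi_{m,j}$. It is *settled* when the second is fixed. If its parent is $I_{m+1,j'}\supseteq I_{m,j}$, then

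$$\iota(m,j-1)\ge(j'-1)N_{m+1}-2N_m+2>\iota(m+1,j').\tag{11}$$

The variables that affect any given time are thus fixed in order of decreasing scale.

**The rule.** The *danger* of a block is the sum of the probabilities of the events created so far whose times lie in it. These probabilities are taken over the unfixed variables. When fixing $\xi_{m,j}$, choose a value for which the dangers of $I_{m,j}$ and $I_{m,j+1}$ each at most double. Such a value exists, because a nonnegative random variable exceeds twice its mean with probability less than $1/2$.

**Analysis.** Let $A_m$ be the largest danger, at the moment it is settled, of a scale-$m$ block that meets $(0,T]$. Then $A_M=0$.

Consider such a block $I_{m,j}$ with $m<M$. When its parent is settled, its danger is at most $A_{m+1}$. From then until it is settled itself, (11) shows that its danger changes only through new events and the fixing of its own two variables. The new events have $1\le n-i+1\le2N_{m+1}$ and are created in at most $2N_{m+1}$ rounds.

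When one of these events is created, $y(nv)$ contains an unfixed variable with weight at least $1/2$ and radius at least $2^{-m-1}\Lambda^{m-1}v$:

- For $m\ge1$, both variables of scale $m-1$ at time $n$ are unfixed, by (11).
- For $m=0$, either $i\le j-1$ and both variables of scale 0 are unfixed, or $i=n=j$ and the unfixed variable $\xi_{0,j}$ has weight 1.

Comparing volumes, the probability of (10) at its creation is at most

$$p_m=\big(1500\,\Lambda^{3/2}v^{-1/2}\big)^D\big(2/\sqrt\Lambda\big)^{mD}.$$

Consequently, $A_m\le4(A_{m+1}+2N_{m+1}Qp_m)$, and

$$A_0\le8\Lambda Q\big(1500\,\Lambda^{3/2}v^{-1/2}\big)^D\sum_{m=0}^{M-1}\big(2^{D+2}\Lambda^{1-D/2}\big)^m.$$

If $D\ge3$, take $\Lambda=2^{12}$, so that the sum is at most 2. If $D=2$, take $\Lambda\ge\max\{3,2^{4/\eta}\}$, so that the sum is at most $2\cdot16^{M-1}\le2T^\eta$. In both cases, the stated choice of $v$ gives $A_0<1$.

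When $I_{0,j}$ is settled in round $j$, every event with time in it has been created and has probability 0 or 1. Since the danger is less than 1, none of these events occurs. ∎
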